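# Directed ε-decompositions: a dichotomy for multiplicative approximation in probabilistic inference

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when graphical models have $\epsilon$-decompositions on which variable elimination needs only tables of bounded size. The answer covers every family of pairwise models with bounded degree and bounded log-potentials, and concerns guarantees that are robust to the addition of sufficiently weak couplings. It depends on one number, the largest eigenvalue of the covariance matrix under the worst evidence. If this number is bounded, each model has an $\epsilon$-decomposition into a Bayesian network with $\mathrm{poly}(1/\epsilon)$ parents per variable, which can be found deterministically in linear time. If it is unbounded, arbitrarily weak couplings rule out bounded width and make multiplicative approximation of the log-likelihood NP-hard. Hence $\epsilon$-decompositions, Gibbs sampling and, unless P = NP, arbitrary polynomial-time algorithms succeed robustly on exactly the same families.

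## 1 Introduction

Exact inference in graphical models is intractable in general, and bounded treewidth is essentially the only restriction on the graph that makes it tractable [8]. For models of large treewidth one looks instead for approximations that come with an error bound.

One approach runs variable elimination and simplifies its intermediate functions. It includes mini-buckets [11], approximate decomposition [21], and the Multiplicative Approximation Scheme (MAS) of Wexler and Meek [28]. MAS turns $\epsilon$-decompositions of log-potentials into a relative error bound on the log-likelihood, but it does not say on which models small tables and small error can be had together.

Several sufficient conditions for accurate inference are known. The graph may fall into simple pieces after few deletions [20, 24]. The model may have strong spatial mixing [27, 15] or coupling independence [9]. It may be spectrally independent [4], a property that corresponds to optimal mixing of the Gibbs sampler [10, 6, 2]. Matching hardness results concern particular interactions, chiefly antiferromagnetic ones [25, 26, 14] and Ising models under a spectral constraint [13].

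This paper gives a necessary and sufficient condition that applies to arbitrary interactions on arbitrary bounded-degree graphs. We ask that a guarantee be *robust*: it should persist when models of the family are placed side by side and terms of small total strength per variable are added. If the family is spectrally independent, then all such models have $\epsilon$-decompositions into Bayesian networks of width $\mathrm{poly}(1/\epsilon)$. If it is not, then however weak the added terms are, bounded width fails, the Gibbs sampler can take exponential time, and approximating the log-likelihood is NP-hard. The formal statement is Theorem 6.

Randomized estimation under spectral independence was already known [10]. To our knowledge, the uniform representation by a Bayesian network and the general converse are new. The lower bound on width needs no complexity assumption. It comes from a separate result (Theorem 4): in a bounded-degree Bayesian network whose table entries are bounded away from zero, the Gibbs sampler relaxes in time $\exp(O(n/\log n))$. Undirected models of bounded degree can need time $\exp(\Omega(n))$.

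## 2 Directed ε-decompositions

Consider $n$ variables, indexed by $V$, with values in $\{1,\dots,q\}$, $q\ge2$. A model is a distribution $P(x)=e^{\phi(x)}/Z$ with

$$\phi(x)=n+\sum_e\big(\phi_e(x_e)+\|\phi_e\|\big),$$

where $e$ ranges over single variables and the edges of a graph, and $\|\cdot\|$ is the maximum absolute value. The constants make $\phi$ positive, as in [28], and do not affect $P$.

The model is *$(q,D,L)$-bounded* if its graph has maximum degree at most $D$ and $\sum_{e\ni v}\|\phi_e\|\le L$ for every $v$. In that case $n\le\phi\le(2L+1)n$. *Evidence* $\tau$ is an assignment to some of the variables. The conditional distribution $P^\tau$ is again $(q,D,L)$-bounded, and it gives each value of an unobserved variable probability at least $b=e^{-2L}/q$.

A Bayesian network $Q=\prod_vQ_v(x_v\mid x_{pa(v)})$ has *width* $k$ if each of its tables involves at most $k$ variables.

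**Definition 1 (directed $\epsilon$-decomposition)** *A number $c$ and a Bayesian network $Q$ on $V$ form a directed $\epsilon$-decomposition of $P$ if for every $x$*

$$\frac1{1+\epsilon}\le\frac{c+\log Q(x)}{\phi(x)}\le1+\epsilon .$$

This is an $\epsilon$-decomposition of $\phi$ in the sense of [28]. When children are eliminated before their parents, every table sums to one, so no larger function is created whatever the treewidth. The result is $c$, which is within a factor $1+\epsilon$ of $\log Z$ by [28, Theorem 1].

Write $\Delta(P,Q)=\max_x|\log P(x)-\log Q(x)|$. A directed $\epsilon$-decomposition satisfies $|c+\log Q-\phi|\le\epsilon(2L+1)n$. The same bound then holds for $|c-\log Z|$, so

$$\Delta(P,Q)\le2\epsilon(2L+1)n.\tag{1}$$

Conversely, if $\Delta(P,Q)\le\epsilon n/4$ with $\epsilon\le1$, then $Q$ and $c=\phi(x^0)-\log Q(x^0)$ form a directed $\epsilon$-decomposition, for any $x^0$.

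**Definition 2 (susceptibility)** *Let $s(x)$ be the vector of indicators $1[x_v=a]$. The susceptibility $\sigma(P)$ is the maximum, over all evidence $\tau$, of the largest eigenvalue of the covariance matrix of $s$ under $P^\tau$.*

For bounded models, a bound on $\sigma$ is equivalent to spectral independence. We use the following theorem of Blanca et al. [6], which extends [10]. Here $\mathrm{Ent}(f)=\mathbb E[f\log f]-\mathbb Ef\log\mathbb Ef$, and $\mathrm{Ent}_I$ is the same quantity conditioned on the variables outside $I$.

**Entropy factorization [6].** *If $P$ is $(q,D,L)$-bounded and $\sigma(P)\le\sigma$, there is $C_0=C_0(q,D,L,\sigma)\ge2$ such that for every partition $I_1,\dots,I_m$ of $V$ and every $f\ge0$,*

$$\mathrm{Ent}(f)\le C_0\sum_j\mathbb E\,\mathrm{Ent}_{I_j}(f).\tag{2}$$

Its hypotheses are bounded degree, the marginal bound $b$, and spectral independence, which holds with constant $\sigma/b$. It applies equally to every $P^\tau$. Substituting $1+tf$ and letting $t\to0$ gives Eq. 2 with variance in place of entropy.

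### 2.1 Constructing the Decomposition

In this subsection $P$ is $(q,D,L)$-bounded, $\sigma(P)\le\sigma$, and $C$ denotes constants that depend only on $q,D,L,\sigma$.

Under strong spatial mixing one can simply truncate each factor of the chain rule [15]. Bounded susceptibility allows a variable to depend strongly on distant evidence, so we control only the sum of the errors, but we do so for every assignment.

Partition $V$ into independent sets $I_1,\dots,I_{D+1}$. Given $\tau$, let $K$ be the Markov chain that picks $j$ uniformly and resamples the unobserved variables of $I_j$. It is an average of orthogonal projections in $L_2(P^\tau)$. Put $\gamma=1-1/(C_0(D+1))$. The variance form of Eq. 2 shows that $K$ has norm at most $\gamma$ on functions of mean zero. Eq. 2 and convexity of $\mathrm{Ent}$ show that a step of $K$ multiplies the KL divergence to $P^\tau$ by at most $\gamma$.

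**Lemma 1** *Let $B$ be a set of unobserved variables at pairwise distance at least $r\ge1$. For every $\tau$ and $x$,*

$$\Big|\log P^\tau(x_B)-\sum_{v\in B}\log P^\tau(x_v)\Big|\le C\gamma^r|B|.$$

*Proof:* We begin with a light-cone argument, as in [1]. Let $f,g$ have mean zero and depend on disjoint sets $A',A$ respectively. The variables of $I_j$ are conditionally independent given the rest, so averaging $g$ over $I_j$ is the same as averaging it over $I_j\cap A$. The latter projection fixes $f$. Hence $\langle f,Kg\rangle=\langle f,g\rangle$, and $Kg$ depends only on $A$ and its neighbors. If $A$ and $A'$ are at distance at least $r$, we can repeat this $r$ times and obtain

$$|\langle f,g\rangle|=|\langle f,K^rg\rangle|\le\gamma^r\sqrt{\mathrm{Var}f\,\mathrm{Var}\,g}.$$

Let $\Gamma$ be the matrix of covariances of the indicators $1[X_v=x_v]$, $v\in B$, with its diagonal set to zero. Split $B$ uniformly at random into $B_1,B_2$. For any vector $a$,

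$$|a^\top\Gamma a|=4\big|\mathbb E\,a_{B_1}^\top\Gamma a_{B_2}\big|\le4\gamma^r\sigma\,\mathbb E\,|a_{B_1}||a_{B_2}|\le2\sigma\gamma^r|a|^2 .$$

So $\Gamma$ has operator norm at most $\rho=2\sigma\gamma^r$.

Put $p_v=P^\tau(x_v)$ and $z_{uv}=\Gamma_{uv}/(p_up_v)$. For $u\ne v$ we have $1+z_{uv}=P^\tau(x_v\mid x_u)/p_v\ge b$, and therefore $|\log(1+z_{uv})-z_{uv}|\le z_{uv}^2/b$. The norm bound gives $|\sum z_{uv}|\le\rho|B|/b^2$ and $\sum z_{uv}^2\le\rho^2|B|/b^4$. Thus

$$\Big|\sum_{u\ne v}\log(1+z_{uv})\Big|\le C\gamma^r|B|.\tag{3}$$

Let $e(B,\tau)$ be the signed difference in the statement. For each $u\in B$,

$$e(B,\tau)=e(B\setminus u,\ \tau\cup x_u)+\sum_{v\ne u}\log(1+z_{uv}).$$

Average this identity over $u$. By Eq. 3 the last term contributes at most $C\gamma^r$ in absolute value, and induction on $|B|$ finishes the proof. ■

**Lemma 2** *Let $\nu^\tau$ be the distribution after $T$ steps of $K$, started with all unobserved variables equal to 1. Then*

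$$\sum_v\max_a\big|\nu^\tau(X_v=a)-P^\tau(X_v=a)\big|\le C\gamma^{T/2}n .$$

*Proof:* The left side equals $\mathbb E_{\nu^\tau}f-\mathbb E_{P^\tau}f$ for some $f=\sum_v\pm1[X_v=a_v]$. One variable changes $f$ by at most 1, so $\mathbb E\,\mathrm{Ent}_{\{v\}}(e^{tf})\le\frac{t^2}8\mathbb Ee^{tf}$. Eq. 2 for singletons and Herbst's argument [7, Section 6.1] give $\log\mathbb Ee^{t(f-\mathbb Ef)}\le C_0nt^2/8$ under $P^\tau$. By the variational formula for the KL divergence, the left side is at most $\sqrt{C_0n\,\mathrm{KL}(\nu^\tau\|P^\tau)/2}$. Finally, $\mathrm{KL}(\nu^\tau\|P^\tau)\le\gamma^Tn\log(1/b)$. ■

**Theorem 1** *For $0<\epsilon\le1/2$, the model $P$ has a directed $\epsilon$-decomposition of width $\epsilon^{-C}$. It can be computed deterministically with $n\exp(\epsilon^{-C})$ arithmetic operations.*

*Proof:* Partition $V$ greedily into sets $B_1,\dots,B_m$, with $m\le(D+1)^r$, each having pairwise distances at least $r$. Given $x$, let $\tau_i$ be its restriction to $B_1\cup\dots\cup B_{i-1}$.

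For $v\in B_i$, let $Q_v$ be the marginal of $\nu^{\tau_i}$ at $v$ if all its entries are at least $b/2$, and the uniform distribution otherwise. In the second case some entry of that marginal is wrong by at least $b/2$. So in both cases

$$|\log Q_v(x_v)-\log P^{\tau_i}(x_v)|\le C\max_a|\nu^{\tau_i}(X_v=a)-P^{\tau_i}(X_v=a)|.$$

In $T$ steps information travels distance at most $T$. Thus $Q_v$ depends only on variables of earlier sets within distance $T$ of $v$, and can be computed by enumeration on that ball. These tables form a Bayesian network of width at most $(D+1)^T$.

Since $P(x)=\prod_iP^{\tau_i}(x_{B_i})$, Lemmas 1 and 2 give

$$\Delta(P,Q)\le C\gamma^rn+C(D+1)^r\gamma^{T/2}n .$$

Choosing first $r$ and then $T$, both $O(\log(1/\epsilon))$, makes this at most $\epsilon n/4$. ■

### 2.2 Weak Perturbations

A *$\lambda$-perturbation* of a model adds terms $J_e(x_e)$, on single variables and on arbitrary pairs, such that $\sum_{e\ni v}\|J_e\|\le\lambda$ for every $v$. We show that susceptibility decides what such terms can do.

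#### 2.2.1 Bounded Susceptibility

The next proof is a maximum principle in the spirit of trickle-down arguments [3].

**Theorem 2** *For all $q,D,L,\sigma$ there are $\lambda>0$ and $\sigma'$ with the following property. If $P$ is $(q,D,L)$-bounded and $\sigma(P)\le\sigma$, then every $\lambda$-perturbation of $P$, of any degree, has susceptibility at most $\sigma'$.*

*Proof:* Take $\lambda\le1$. Put $w_e=1$ for single variables and $w_e=\|J_e\|/\lambda$ for pairs with $J_e\neq0$, so that $\sum_{e\ni v}w_e\le2$. After adding constants we have $0\le J_e\le2\lambda w_e$. For $t\in[0,1]$ let $P_t\propto P\exp(t\sum_eJ_e)$. Its conditional marginals are at least $b_1=e^{-2(L+1)}/q$.

Let $\kappa(t)$ be the largest variance under $P_t^\tau$ of

$$F=\sum_ew_eg_e(x_e),\qquad\text{subject to}\quad\sum_{e,a}w_eg_e(a)^2\le1,$$

over all $\tau$ and all tables $g_e$. Then $\sigma(P_t)\le\kappa(t)$. At $t=0$, the variance form of Eq. 2 and the Cauchy–Schwarz inequality give

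$$\mathrm{Var}F\le C_0\sum_v\mathbb E\Big(\sum_{e\ni v}w_eg_e\Big)^2\le4C_0 .$$

The function $\kappa$ is the maximum of a compact family of smooth functions. It is therefore Lipschitz, and at almost every $t$ its derivative equals that of the variance for a maximizing pair $(\tau,F)$. Write $p_{e,a}=P_t^\tau(x_e=a)$, which is either zero or at least $b_1^2$. Summing over the nonzero cases,

$$\kappa'=\sum_e\mathrm{Cov}\big(J_e,(F-\mathbb EF)^2\big)=\sum_{e,a}J_e(a)\,p_{e,a}\Big[\mathrm{Var}(F\mid x_e=a)-\mathrm{Var}F+\big(\mathbb E[F\mid x_e=a]-\mathbb EF\big)^2\Big].$$

The event $x_e=a$ is further evidence, so maximality gives $\mathrm{Var}(F\mid x_e=a)\le\mathrm{Var}F$.

Let $h_e(a)=\mathrm{Cov}(F,1[x_e=a])$ and $H=\sum_{e,a}w_eh_e(a)^2$. The remaining terms are at most $2\lambda H/b_1^2$. Also

$$H=\mathrm{Cov}\Big(F,\sum_ew_eh_e(x_e)\Big)\le\sqrt{\kappa\cdot\kappa H},$$

so $H\le\kappa^2$. Hence $(1/\kappa)'\ge-2\lambda/b_1^2$. With $\lambda=b_1^2/(16C_0)$ we obtain $\kappa(1)\le8C_0$. ■

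#### 2.2.2 Large Susceptibility

A *bottleneck of depth $h$* is a partition of the assignments into $A_+,S,A_-$, with $A_\pm$ nonempty, such that no change of a single variable leads from $A_+$ to $A_-$, and $P(S)\le e^{-h}\min\{P(A_+),P(A_-)\}$.

Reductions from Max-Cut through a gadget with two phases go back to Sly [25], and complete graphs serve as gadgets in [13]. Our model is arbitrary and has no symmetry to supply the phases. We obtain them by the Chebyshev-center argument known from the study of farthest points.

**Lemma 3** *Let $\pi$ be a positive distribution on a finite set $\Omega$, let $s$ be a vector-valued function on $\Omega$ whose covariance matrix has largest eigenvalue $\sigma$, and let $\theta\sigma>1$. For a distribution $\nu$ on $\Omega$ write $y(\nu)=\mathbb E_\nu s$. There is $y_0$ in the convex hull of $s(\Omega)$ such that*

$$G(\nu)=\tfrac\theta2|y(\nu)-y_0|^2-\mathrm{KL}(\nu\|\pi)$$

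*has two maximizers with different values of $y$.*

*Proof:* The maximum of $G$ is a convex function of $y_0$ that tends to infinity with $|y_0|$. Choose $y_0$ to minimize it. By Danskin's formula for the subdifferential of a maximum, $y_0$ lies in the convex hull of the points $y(\nu)$, where $\nu$ ranges over the maximizers.

Suppose these points coincide. They then equal $y_0$, so $\max G\le0$. Since $G(\pi)=\frac\theta2|y(\pi)-y_0|^2$, it follows that $y_0=y(\pi)$. Let $u$ be a unit eigenvector for $\sigma$, and put $\nu_t=\pi\cdot(1+t\langle u,s-y_0\rangle)$. Then

$$G(\nu_t)=\tfrac12t^2(\theta\sigma^2-\sigma)+O(t^3),$$

which is positive for small $t\ne0$. This is a contradiction. ■

**Theorem 3** *Let $P$ be a model with $\sigma(P)>4/\lambda$, and let $\tau$ attain $\sigma(P)$. There are $D$ and $\epsilon,\beta>0$ such that, among the $\lambda$-perturbations of degree at most $D$ of disjoint copies of $P^\tau$:*

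*(i) approximating $\log Z$ within a factor $1+\epsilon$ is NP-hard;*

*(ii) there are models with arbitrarily large $n$ and a bottleneck of depth $\beta n$.*

*Proof:* Apply Lemma 3 to $\pi=P^\tau$, the indicator vector $s$, and $\theta=\lambda/4$. Choose a coordinate $y_*$ of $y$ that is not constant on the maximizers, and let $\mu\pm\omega$ be its extreme values on them. Put $\zeta(\nu)=(y_*(\nu)-\mu)/\omega$. Then $|\zeta|\le1/\omega$ everywhere. On the maximizers $|\zeta|\le1$, and both values $\pm1$ are attained.

Let $H$ be a cubic graph on $m$ vertices, and let $\xi\in\{-1,1\}$. Give each vertex $i$ its own $N$ copies of $\pi$, and let $\nu_i$ be the empirical distribution of their states. Add to the log-potential

$$N\Big[\frac\theta2\sum_i|y(\nu_i)-y_0|^2+\xi\eta\sum_{ij\in E(H)}\zeta(\nu_i)\zeta(\nu_j)\Big],$$

where $\eta>0$ will be small.

The first sum expands into terms that involve one variable, or two copies of the same variable. Two points of a probability simplex are at distance at most $\sqrt2$, so each term has size at most $2\theta/N$, and their total at a variable is at most $2\theta$. The second sum expands into pair terms whose total at a variable is at most $3\eta/\omega^2$. For small $\eta$ the combined strength is less than $\lambda$. Degrees increase by at most $4N$.

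There are at most $(N+1)^{|\Omega|}$ empirical distributions of $N$ samples, and each has probability between $(N+1)^{-|\Omega|}e^{-N\mathrm{KL}(\nu\|\pi)}$ and $e^{-N\mathrm{KL}(\nu\|\pi)}$. Hence the assignments with given $\nu_1,\dots,\nu_m$ have total weight

$$\sum e^\phi=\exp\big(a_0m+N\Phi-O(m\log N)\big),\qquad\Phi=\sum_iG(\nu_i)+\xi\eta\sum_{ij\in E(H)}\zeta(\nu_i)\zeta(\nu_j),$$

where $a_0$ does not depend on $H$.

Let $z_i$ be $\zeta(\nu_i)$ clipped to $[-1,1]$, and put $U(z)=\xi\sum_{ij\in E(H)}z_iz_j$. Then

$$\Phi\le\eta U(z)+\sum_i\Big[G(\nu_i)+\frac{3\eta}\omega\big(|\zeta(\nu_i)|-1\big)_+\Big].$$

The function $(|\zeta|-1)_+$ vanishes on the maximizers of $G$. By compactness, each bracket is at most $\max G+o(\eta)$ as $\eta\to0$. In the other direction, empirical distributions approach the maximizers with $\zeta=\pm1$ as $N\to\infty$.

Given $\alpha>0$, we may therefore fix first $\eta$ and then $N$, independently of $H$, so that the following holds with $a=a_0+N\max G$. For every $Y\subseteq[-1,1]^m$ and $z^0\in\{-1,1\}^m$, the total weights $W$ of the indicated events satisfy

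$$\log W(z\in Y)\le am+N\eta\big(\sup\nolimits_YU+\alpha m\big),\tag{4}$$

$$\log W\big(\|z-z^0\|\le\tfrac12\big)\ge am+N\eta\big(U(z^0)-\alpha m\big).\tag{5}$$

For (i), take $\xi=-1$. Since $U$ is multilinear, its maximum is $2\,\mathrm{MaxCut}(H)-3m/2$. Also $\log Z=O(m)$. By Eqs. 4 and 5, for small $\epsilon$ a $(1+\epsilon)$-approximation of $\log Z$ determines $\mathrm{MaxCut}(H)$ within $\alpha m$. For a sufficiently small absolute constant $\alpha$, this is NP-hard on cubic graphs [5]. All tables come from a fixed finite set, and rounding them to rationals can be absorbed in the perturbation.

For (ii), take $\xi=1$ and $\alpha=0.01$. Let $H$ have second adjacency eigenvalue at most $2.9$; arbitrarily large such graphs exist [23]. Define $A_+$, $S$ and $A_-$ by $\sum z_i>1$, $|\sum z_i|\le1$ and $\sum z_i<-1$. One variable changes $\sum z_i$ by at most 2, so $S$ separates $A_+$ from $A_-$. On $S$ we have $U\le1.45m+1.5/m$, whereas $U=1.5m$ at the two constant sign vectors. Eqs. 4 and 5 give depth $\Omega(m)=\Omega(n)$. ■

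## 3 Relating Directed Decompositions to Inference Algorithms

We show that MAS builds a Bayesian network close to $P$ as it runs, and that no narrow network is close to a model with a deep bottleneck.

### 3.1 Variable Elimination with MAS

A run of MAS keeps a pool of nonnegative log-domain functions, initially the terms of $\phi$. Each carries an error factor, initially 1. Following [28, Sections 2.1 and 3.1], there are three operations:

- Add two functions and keep the larger error factor.
- Replace $f$ by $f'=\log\sum_{x_v}e^f$, if $v$ occurs in no other function.
- Replace a function by the pieces of an $\epsilon'$-decomposition, and multiply the error factor by $1+\epsilon'$.

The run ends with a constant $c$ and a reported factor $1+\epsilon$. Its width is the largest number of variables in any function.

**Lemma 4** *A run of width $k$ on a bounded model that reports $\epsilon\le1$ determines a Bayesian network $Q$ of width $k$ with $\Delta(P,Q)=O(\epsilon n)$.*

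*Proof:* When $v$ is eliminated, put $Q_v=e^{f-f'}$. Its parents are eliminated later, so these tables form a Bayesian network.

Fix $x$. We attach to each function $f$ with error factor $r$ a mass $t$ such that $t/r\le f(x)\le rt$. Initially $t=f(x)$. An addition adds the masses. A decomposition divides the mass among the pieces in proportion to their values at $x$. An elimination increases both the value and the mass by $-\log Q_v(x)\ge0$. Each operation preserves the inequalities.

The final mass is $\phi(x)-\log Q(x)$, so $|c+\log Q-\phi|\le\epsilon c$. Taking an $x$ with $Q(x)\ge P(x)$ shows that $c\le(1+\epsilon)\log Z=O(n)$. Thus $\Delta(P,Q)\le2\epsilon c=O(\epsilon n)$. ■

If decompositions are not compounded, as in the DynaDecomp algorithm of [28], the pieces may also be negative. In that case $c+\log Q-\phi$ is the sum of the decomposition errors, and the decomposed functions come from disjoint sets of terms and eliminated variables. Their maxima therefore sum to $O(n)$, and the lemma again follows.

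### 3.2 Gibbs Sampling

For a positive distribution $Q$ define

$$\mathcal E_Q(f)=\sum_{x\sim x'}\min\{Q(x),Q(x')\}\,(f(x)-f(x'))^2,$$

summed over unordered pairs that differ in one variable. Let $R(Q)$ be the least $R\ge0$ such that $\mathrm{Var}_Qf\le e^R\mathcal E_Q(f)$ for all $f$. Up to a factor polynomial in $n$ and $q$, $e^{R(Q)}$ is the relaxation time of the Gibbs sampler.

We use three standard facts. A single variable has $R=0$. For a product, $R(Q\times Q')\le\max\{R(Q),R(Q')\}$. Comparing variances and forms term by term gives

$$R(Q)\le R(Q')+2\Delta(Q,Q').\tag{6}$$

The next proof combines Markov chain decomposition [19] with the recursion that Hopcroft, Paul and Valiant [17] used for pebbling.

**Theorem 4** *Let $Q$ be a Bayesian network on $n$ variables, of width $k$, with all table entries at least $e^{-\ell}$, $\ell\ge1$. Suppose each variable has at most $d$ parents and children in total, and $t=d+2+\log n\le n^{1/4}$. Then*

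$$R(Q)\le\frac{128\,\ell kn}{\log_2n}.$$

*Proof:* Keep $t$ fixed, and consider all networks on at most $n$ variables that obey the bounds $d$ and $\ell$. For such a network put $\rho=R/(2\ell)$, and let its *size* $w$ be the number of variables plus the number of edges. Note that $\ell\ge\log q$. Comparison with the uniform distribution gives $\rho\le w$.

Cut a topological order into an initial part $A$ and a final part $B$, with $m$ edges between them. Write $Q(a,y)=Q_A(a)Q^a(y)$. Each $Q^a$ is a Bayesian network on $B$. Let $R'=2\ell\rho'$ be the largest of $R(Q_A)$ and the numbers $R(Q^a)$. We claim that

$$\rho\le\rho'+m\qquad\text{and}\qquad\rho\le2\rho'+t.\tag{7}$$

For fixed $a_0$, the networks $Q$ and $Q_A\times Q^{a_0}$ differ in at most $m$ tables. The first inequality thus follows from Eq. 6.

For the second, let $\bar f(a)$ and $v(a)$ be the mean and variance of $f(a,\cdot)$ under $Q^a$. Then

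$$\mathrm{Var}_Qf=\mathbb Ev+\mathrm{Var}_{Q_A}\bar f\le\mathbb Ev+e^{R'}\mathcal E_{Q_A}(\bar f),\qquad\mathbb Ev\le e^{R'}\mathcal E_Q(f).$$

If $a\sim a'$, then $\Delta(Q^a,Q^{a'})\le\ell d$. Adding and subtracting $\mathbb E_{Q^a}f(a',\cdot)$ and using Jensen's inequality,

$$(\bar f(a)-\bar f(a'))^2\le2\,\mathbb E_{Q^a}\big(f(a,\cdot)-f(a',\cdot)\big)^2+2e^{\ell d}v(a').$$

Multiply by $\min\{Q_A(a),Q_A(a')\}$ and sum. Each $a'$ has at most $nq$ neighbors, so

$$\mathcal E_{Q_A}(\bar f)\le2e^{\ell d}\mathcal E_Q(f)+2nq\,e^{\ell d}\,\mathbb Ev .$$

Together these give $R\le2R'+\ell d+\log(5nq)$, which proves Eq. 7.

We now show by induction on the number of variables that

$$\rho\Lambda\le16w,\qquad\text{where }\Lambda=\log_2(\rho/t).\tag{8}$$

If $\Lambda\le16$, this follows from $\rho\le w$. Otherwise $w>t$. Moving the cut past one variable changes the difference of the sizes of $A$ and $B$ by at most $d+2$. So there is a cut with both parts nonempty whose sizes differ by at most $t$. The part that attains $\rho'$ has size $w'$ with $w\ge2w'+m-t$.

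If $m\le\rho/4$, then $\rho'\ge3\rho/4$ by Eq. 7, and induction gives

$$16w\ge\tfrac32\rho(\Lambda-1)-16t\ge\rho\Lambda .$$

If $m>\rho/4$, we use $\rho'\ge(\rho-t)/2\ge\rho/4$ and get

$$16w\ge(\rho-t)(\Lambda-2)+4\rho-16t\ge\rho\Lambda+2\rho-t(\Lambda+16)\ge\rho\Lambda .$$

In both cases the last step uses $\rho=2^\Lambda t$ and $\Lambda>16$. This proves Eq. 8.

For the original network $w\le kn$. Either $\rho\le\sqrt n$, or $\Lambda\ge\frac14\log_2n$. In both cases $\rho\le64kn/\log_2n$. ■

A decomposition may have very small table entries and variables with many children. Closeness to a bounded model lets us remove both.

**Theorem 5** *Let $P$ be $(q,D,L)$-bounded with a bottleneck of depth $\beta n$, where $0<\beta\le1$. Every Bayesian network $Q$ with $\Delta(P,Q)\le\beta n/8$ has width $\Omega(\sqrt{\log n})$, with a constant that depends only on $q,L,\beta$.*

*Proof:* Let $k$ be the width, and assume $k\le\log n$. Put $\eta=\beta/8$.

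For a set $H$ of variables, let $U$ consist of $H$ and its parents. With $x_H$ fixed, the product of the tables outside $H$ sums to one over the other variables. Hence for every $x$,

$$\prod_{v\in H}Q_v(x)\ge Q(x_U)\ge e^{-\eta n}P(x_U)\ge e^{-\eta n}b^{k|H|}.\tag{9}$$

Define new tables $Q'_v=(Q_v+\eta b^k)/(1+q\eta b^k)$. Their entries are at least $e^{-\ell}$ with $\ell=O(k)$. Since $qb^k\le1$, we have $Q'\ge e^{-\eta n}Q$. Also $Q'_v/Q_v\le(1+\eta)\max\{1,b^k/Q_v\}$. Eq. 9 with $H=\{v:Q_v(x)<b^k\}$ then gives $Q'\le e^{2\eta n}Q$. Thus $\Delta(P,Q')\le3\eta n$.

At most $kn^{4/5}$ variables have more than $n^{1/5}$ children. Make these variables independent and uniform, and substitute the value 1 for them in all other tables. Call the resulting network $Q''$. If $x^\circ$ is $x$ with these variables set to 1, then

$$|\log Q''(x)-\log Q'(x^\circ)|\le\ell kn^{4/5},\qquad|\log P(x)-\log P(x^\circ)|\le2Lkn^{4/5}.$$

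So $\Delta(P,Q'')\le3\eta n+o(n)$. For large $n$, Theorem 4 applies to $Q''$, and Eq. 6 yields

$$R(P)\le\tfrac34\beta n+o(n)+O(k^2n/\log n).$$

On the other hand, let $f$ be the indicator of the less probable set $A$ among $A_+,A_-$. Then $\mathrm{Var}_Pf\ge P(A)/2$ and $\mathcal E_P(f)\le nqP(S)$. Hence $R(P)\ge\beta n-\log(2nq)$, and $k^2=\Omega(\log n)$. ■

## 4 Results

Let $\mathcal M$ be any family of $(q,D_0,L)$-bounded models. Let $\mathcal M(\lambda,D)$ consist of the models of degree at most $D$ obtained by taking a disjoint union of members of $\mathcal M$, with repetitions allowed, conditioning on evidence, and applying a $\lambda$-perturbation. A property holds *robustly* if there is $\lambda>0$ such that it holds on $\mathcal M(\lambda,D)$ for every $D$. Its constants may depend on $D$.

**Theorem 6** *The following are equivalent.*

1. *$\sup_{P\in\mathcal M}\sigma(P)<\infty$.*
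2. *Robustly, for all $\epsilon\le1/2$ there are directed $\epsilon$-decompositions of width $\epsilon^{-O(1)}$, computable deterministically in linear time for fixed $\epsilon$.*
3. *Robustly, for every fixed $\epsilon>0$ there are directed $\epsilon$-decompositions of width $o(\sqrt{\log n})$.*
4. *Robustly, the Gibbs sampler mixes in $O(n\log n)$ steps.*
5. *Robustly, the Gibbs sampler mixes in $\exp(o(n))$ steps.*

*If P $\ne$ NP, they are also equivalent to:*

6. *Robustly, for every fixed $\epsilon>0$ some polynomial-time algorithm approximates $\log Z$ within a factor $1+\epsilon$.*

*Proof:* Assume 1. Disjoint unions and evidence preserve a bound on $\sigma$. By Theorem 2 there is $\lambda>0$, independent of $D$, such that $\sigma$ is bounded on $\mathcal M(\lambda,D)$. These models are $(q,D,L+\lambda)$-bounded, so Theorem 1 gives 2. By Eq. 2 for singletons, each Gibbs step multiplies the KL divergence, initially $O(n)$, by at most $1-1/(C_0n)$. This gives 4. Clearly 2 implies 3 and 6, and 4 implies 5.

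If 1 fails, Theorem 3 applies for every $\lambda>0$. Its part (i) refutes 6 unless P = NP. The bottlenecks of part (ii) refute 5 by the conductance bound, and refute 3 by Eq. 1 and Theorem 5. ■

By Lemma 4, the lower bound on width also holds for runs of MAS, whatever their elimination order, their choice of sets and their method of fitting the pieces.

Directed decompositions are much stronger than decompositions of small treewidth. Take the Ising model with a small coupling $J>0$ on a bounded-degree expander. Its susceptibility is bounded [10], so width $\mathrm{poly}(1/\epsilon)$ suffices. A decomposition of treewidth $o(n)$ has a separator of size $o(n)$ with two sides of linear size. Fix the separator, and take the alternating sum over the four assignments that are constant on each side. This sum is zero for the decomposition and $\Omega(Jn)$ for $\phi$, so $\epsilon$ cannot tend to zero.

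Theorem 1 also applies beyond strong spatial mixing. Ising models whose coupling matrix has its spectrum in an interval of fixed length less than one have bounded susceptibility [12]. On random $D$-regular graphs with random signs, this permits couplings of order $1/\sqrt D$, while the uniqueness threshold has order $1/D$.

Theorems 1 and 5 locate a sharp threshold even without perturbations. Consider ferromagnetic Ising models with coupling $J$ and maximum degree $D\ge3$. If $(D-1)\tanh J<1$, the susceptibility is bounded [10] and bounded width suffices. If $(D-1)\tanh J>1$, random regular graphs have a bottleneck of linear depth [16]. No run of MAS of bounded width then reports an arbitrarily small error, although an efficient randomized algorithm exists [18].

Robustness cannot be dropped from Theorem 6: low-temperature grids have unbounded susceptibility, yet cutting them into squares gives bounded width. Three limitations remain. The error in Theorem 1 is guaranteed in advance from a bound on $\sigma$, and we do not claim that it can be certified table by table as in DynaDecomp. We do not know how far the bound $\sqrt{\log n}$ can be raised. Finally, models with zero probabilities are not covered.

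## References

[1] Aharonov, Arad, Vazirani, and Landau. The detectability lemma and its applications to quantum Hamiltonian complexity. *New J. Phys.* 13, 2011.

[2] Anari, Jain, Koehler, Pham, and Vuong. Universality of spectral independence with applications to fast mixing in spin glasses. *SODA* 2024.

[3] Anari, Koehler, and Vuong. Trickle-down in localization schemes and applications. *STOC* 2024.

[4] Anari, Liu, and Oveis Gharan. Spectral independence in high-dimensional expanders and applications to the hardcore model. *FOCS* 2020.

[5] Berman and Karpinski. On some tighter inapproximability results. *ICALP* 1999.

[6] Blanca, Caputo, Chen, Parisi, Štefankovič, and Vigoda. On mixing of Markov chains: coupling, spectral independence, and entropy factorization. *Electron. J. Probab.* 27, 2022.

[7] Boucheron, Lugosi, and Massart. *Concentration Inequalities*. Oxford University Press, 2013.

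[8] Chandrasekaran, Srebro, and Harsha. Complexity of inference in graphical models. *UAI* 2008.

[9] Chen, Feng, Guo, Zhang, and Zou. Deterministic counting from coupling independence. *FOCS* 2025.

[10] Chen, Liu, and Vigoda. Optimal mixing of Glauber dynamics: entropy factorization via high-dimensional expansion. *STOC* 2021.

[11] Dechter and Rish. Mini-buckets: a general scheme for bounded inference. *J. ACM* 50, 2003.

[12] Eldan, Koehler, and Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. *Probab. Theory Related Fields* 182, 2022.

[13] Galanis, Kalavasis, and Kandiros. On sampling from Ising models with spectral constraints. *RANDOM* 2024.

[14] Galanis, Štefankovič, and Vigoda. Inapproximability for antiferromagnetic spin systems in the tree nonuniqueness region. *J. ACM* 62, 2015.

[15] Gamarnik and Katz. Sequential cavity method for computing free energy and surface pressure. *J. Stat. Phys.* 137, 2009.

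[16] Gerschenfeld and Montanari. Reconstruction for models on random graphs. *FOCS* 2007.

[17] Hopcroft, Paul, and Valiant. On time versus space. *J. ACM* 24, 1977.

[18] Jerrum and Sinclair. Polynomial-time approximation algorithms for the Ising model. *SIAM J. Comput.* 22, 1993.

[19] Jerrum, Son, Tetali, and Vigoda. Elementary bounds on Poincaré and log-Sobolev constants for decomposable Markov chains. *Ann. Appl. Probab.* 14, 2004.

[20] Jung and Shah. Local approximate inference algorithms. arXiv:cs/0610111, 2006.

[21] Larkin. Approximate decomposition: a method for bounding and estimating probabilistic and deterministic queries. *UAI* 2003.

[22] Liu, Fisher, and Ihler. Probabilistic variational bounds for graphical models. *NIPS* 2015. (Reads a proposal distribution off weighted mini-bucket elimination, a one-sided precursor of Lemma 4.)

[23] Marcus, Spielman, and Srivastava. Interlacing families I: bipartite Ramanujan graphs of all degrees. *Ann. Math.* 182, 2015.

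[24] Romero, Wrochna, and Živný. Treewidth-pliability and PTAS for Max-CSPs. *SODA* 2021.

[25] Sly. Computational transition at the uniqueness threshold. *FOCS* 2010.

[26] Sly and Sun. Counting in two-spin models on $d$-regular graphs. *Ann. Probab.* 42, 2014.

[27] Weitz. Counting independent sets up to the tree threshold. *STOC* 2006.

[28] Wexler and Meek. MAS: a multiplicative approximation scheme for probabilistic inference. *NIPS* 2008.
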